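\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sZ}{\bm{Z}}
\newcommand{\pool}{\langle\bm{Z}\rangle}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\uMMD}{\widehat{\operatorname{MMD}}{}^{2}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\title{The Best Prior for MMD-FUSE: Fusing Fixed Kernels\\ Is as Hard as Learning with Pure Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

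\begin{document}
\maketitle

\begin{abstract}
MMD-FUSE is a two-sample test which takes a soft maximum of Maximum Mean Discrepancy (MMD) estimates over a prior on kernels.
We ask how well it can do when the prior is the best possible, and answer this for alternatives at small total variation distance $\eps$ whose optimal classifier lies in an arbitrary class $\cH$.
At the usual temperatures, the best data-independent prior needs $\Theta(R/\eps^2)$ samples, where $R$ is the sample complexity of learning $\cH$ with pure differential privacy.
The lower bound concerns the permutation test itself, and comes from a converse to its PAC-Bayesian power guarantee.
We also show that at no temperature does a data-independent prior make a class uniformly testable unless a single kernel already does.
In particular, no such prior is uniformly consistent against distributions on the integers which cross once.
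A hard maximum over fixed kernels is, and so is a prior computed from the unlabelled sample.
\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel two-sample test \citep{gretton2012} detects only those differences between distributions to which its kernel is sensitive.
\citet{biggs2023} give two ways of reducing this dependence without holding out data.
The first is to \emph{fuse} many kernels, by a log-sum-exp of their MMD estimates under a prior $\pi$.
The second is to let the kernels, or the prior, depend on the pooled sample with its labels removed.
We call a prior \emph{fixed} if it does not depend on the data, and \emph{label-free} if it depends on them only in this way.

Their power guarantee is for fixed priors.
At given error levels, it says that $n$ samples suffice when
\begin{equation}\label{eq:sufficient}
  \exists\rho\;:\quad \E_{k\sim\rho}\MMD_k^2(p,q)\;\ge\;\frac{C}{n}\big(1+\KL(\rho\|\pi)\big).
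\end{equation}
This leaves a great deal of freedom.
The prior may cover every bandwidth, every subset of the features, or every setting of the weights of a network, and a useful kernel is charged only the logarithm of its inverse mass.
It is therefore natural to ask:
\begin{center}
\emph{How many samples does MMD-FUSE need when its fixed prior is the best possible?}
\end{center}
The answer also decides whether label-free learning is necessary, or whether a rich enough fixed prior could replace it.

\textbf{The Best Prior.}
We describe the differences of interest by a class $\cH$ of binary classifiers, and require power against all pairs at total variation distance at least $\eps$ for which an optimal classifier lies in $\cH$.
For every $\cH$ and all small $\eps$, the answer is $\Theta(R(\cH)/\eps^2)$.
Here $R(\cH)$ is the representation dimension of \citet{beimel2013}, which characterises learning under pure differential privacy.
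Thus a fixed prior pays the full price of privacy in a problem where none was requested.
For $b$-bit scalar data whose distributions cross once, the best fixed kernel needs order $b^2$ samples, the best fixed prior needs order $b$, and a label-free prior needs a number independent of $b$.

\textbf{Power of Adaptive Kernel Tests.}
Sufficient conditions for power are available for aggregated tests \citep{schrab2023}, for pooled statistics in several testing problems \citep{schrab2025}, and for rank-based fusion \citep{english2026}.
\citet{tian2025} and \citet{zhou2025} develop further ways to learn and combine kernels.
The lower bounds we know of either concern all tests, and so cannot detect a limitation of fusing \citep[\emph{e.g.}][]{domingo2023}, or concern the MMD test with one given kernel \citep{bala2021,hagrass2024}.
To our knowledge there has been no converse to \eqref{eq:sufficient}, and no result separating all fixed priors from label-free ones.

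\textbf{Limits of PAC-Bayes.}
The closest earlier work is on classification.
\citet{livni2020} show that PAC-Bayesian bounds cannot explain the learnability of thresholds.
\citet{moran2023} show that a class has a learner with small KL divergence from a distribution-independent prior exactly when it is learnable with pure privacy.
These results suggest that \eqref{eq:sufficient} must sometimes fail, but they do not say that the test then fails.
A test need not output a classifier.
Moreover, a permutation test uses only the rank of its statistic, so an arbitrarily small signal may be enough for it to reject.
Our main technical contribution is to rule this out.
Obtaining the exact order then requires a boosting argument which loses only a constant factor.

\textbf{Outline and Summary of Contributions.}
Section~\ref{sec:background} sets up the tests and the alternatives.
Section~\ref{sec:converse} gives the converse to \eqref{eq:sufficient}.
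Section~\ref{sec:best} determines the sample complexities of the best fixed prior and the best fixed kernel.
Section~\ref{sec:consistency} treats arbitrary temperatures and label-free priors.
We work through examples in Section~\ref{sec:examples} and conclude in Section~\ref{sec:conclusion}.
All proofs are in the appendices.

\section{Background}\label{sec:background}

\textbf{Two-Sample Testing.}
We observe $\sZ=(Z_1,\dots,Z_{2n})$ with independent entries and $n\ge2$.
The first $n$ entries have law $p$ and the others have law $q$, and the null hypothesis is $p=q$.
The unordered pooled sample is $\pool$, and $p(f)$ denotes the mean of $f$ under $p$.
To avoid questions of measurability we take the sample space $\cX$ to be countable.
Our lower bounds pass to any larger space, such as $\mathbb{R}^d$, by restricting the kernels to a countable subset.

\textbf{Maximum Mean Discrepancy.}
Let $\cK$ be the set of \emph{all} positive semi-definite kernels on $\cX$ with $k(x,x)\le1$.
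We write $\phi_k$ for a feature map of $k$, so that $\MMD_k(p,q)=\|p(\phi_k)-q(\phi_k)\|\le2$.
The usual unbiased estimate of its square is
\[
  \uMMD_k=\frac{1}{n(n-1)}\Big(\sum_{i\ne j\le n}k(Z_i,Z_j)+\sum_{i\ne j>n}k(Z_i,Z_j)\Big)-\frac{2}{n^2}\sum_{i\le n<j}k(Z_i,Z_j).
\]

\textbf{MMD-FUSE.}
For a prior $\pi$ on $\cK$ and a temperature parameter $\lambda>0$, the FUSE-1 and FUSE-N statistics of \citet{biggs2023} are
\[
  \frac1\lambda\log\E_{k\sim\pi}\exp\big(\lambda_k\uMMD_k\big),
  \qquad\text{with }\lambda_k=\lambda\text{ and }\lambda_k=\lambda/\sqrt{\widehat N_k}\text{ respectively},
\]
where $\widehat N_k=\frac{1}{n(n-1)}\sum_{i\ne j\le 2n}k(Z_i,Z_j)^2$.
If $\widehat N_k=0$ then $\uMMD_k=0$, and we take the exponent to be zero.
For FUSE-1, any other uniform bound on the kernels can be absorbed into $\lambda$.
For FUSE-N we assume throughout that $k(x,x)=1$.
This holds for Gaussian, Laplace and rational quadratic kernels applied to any features.
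\emph{Our results on FUSE apply to both statistics.}
The guarantee \eqref{eq:sufficient} is for $\lambda$ of order $n$ (with a moment assumption on $\widehat N_k$ for FUSE-N), and the value used in their experiments is $\lambda=\sqrt{n(n-1)}$.

\textbf{Permutation Tests.}
Fix a level $\alpha\in(0,1)$ and an integer $B\ge1/\alpha-1$.
The statistic is recomputed under $B$ independent uniform permutations of $\sZ$.
We reject if at most $\alpha(B+1)-1$ of these values are at least as large as the original one.
This has level $\alpha$ for every statistic \citep{hemerik2018}.
None of our constants depend on $B$.

\textbf{Classes of Alternatives.}
Let $\cH\subseteq\{\pm1\}^{\cX}$ contain a non-constant function.
For $\eps\in(0,1]$, put
\[
  \cA_\eps=\big\{(p,q):\ \TV(p,q)\ge\eps,\text{ and some }h\in\cH\text{ has }h(x)(p(x)-q(x))\ge0\text{ for all }x\big\}.
\]
Thresholds give the pairs whose mass functions cross once, in a given direction.
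Halfspaces give a set containing all pairs at distance at least $\eps$ with an affine log-likelihood ratio.
The pairs in $\cA_1$ are those which some $h\in\cH$ separates perfectly.
Every $(p,q)\in\cA_\eps$ satisfies
\begin{equation}\label{eq:jordan}
  p-q=\TV(p,q)\,(p_1-q_1)\quad\text{for some }(p_1,q_1)\in\cA_1 .
\end{equation}

\begin{definition}
With $\Pi$ ranging over distributions on $\{\pm1\}^{\cX}$ and $\mu$ over distributions on $\cX$, let
\[
  R(\cH)=1+\inf_{\Pi}\sup_{h\in\cH,\,\mu}\log\frac{1}{\Pi\{g:\mu(g\ne h)\le1/4\}},
  \qquad
  M(\cH)=\inf_{k\in\cK}\sup_{(p,q)\in\cA_1}\frac{4}{\MMD_k^2(p,q)} .
\]
\end{definition}

Both quantities are classical, and may be infinite.
The first is within an additive constant of the representation dimension of \citet{beimel2013}, who use a random list of functions in place of one random function.\footnote{Their list must contain a $1/4$-accurate function with probability $3/4$, and the dimension is the logarithm of the least possible list size.
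If $\Pi$ succeeds with probability $e^{-D}$, then $\lceil e^D\log4\rceil$ draws form such a list.
Conversely, a uniform member of the list gives a suitable $\Pi$.}
They prove that it is, up to constant factors, the sample complexity of PAC learning $\cH$ with pure differential privacy at constant privacy and accuracy parameters.
By \citet{feldman2015}, it also has the order of the public-coin one-way communication complexity of evaluating $h(x)$.
The second is the inverse square of the best margin with which $\cH$ is realised by affine halfspaces in the unit ball of a Hilbert space, since that margin is half the distance between the convex hulls of the two classes.
Requiring homogeneous halfspaces changes it by a factor of at most $4$.

\section{A Converse to the PAC-Bayesian Power Condition}\label{sec:converse}

Some care is needed in stating a converse to \eqref{eq:sufficient}.
Multiplying a single kernel by a small number leaves its permutation test unchanged and makes its MMD as small as we like.
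We therefore record the scale of a prior through
\[
  s(\pi)=\sup_{x,y\in\cX}\E_{k\sim\pi}\|\phi_k(x)-\phi_k(y)\|^2\in[0,4].
\]
Any prior over Gaussian and Laplace kernels on an unbounded set has $s(\pi)=2$.
If $s(\pi)=0$, the test never rejects.
Otherwise, choose two points $x_+,x_-$ at which the expectation above is at least $s(\pi)/2$, and let $r$ be uniform on these two points.

\begin{theorem}[Necessary Condition for Power]\label{th:converse}
For $\delta\in(0,1)$ and $\Lambda\ge1$ there are $\eps_0,c\in(0,1)$, depending only on $\delta$ and $\Lambda$, with the following property.
Take any fixed prior $\pi$ with $s(\pi)>0$, any distributions $p_1,q_1$ and any $\eps\le\eps_0$, and let
\[
  p=(1-\eps)r+\eps p_1,\qquad q=(1-\eps)r+\eps q_1 .
\]
If FUSE with $n\ge2$ and $\lambda\le\Lambda n$ has power at least $\alpha+\delta$ against $(p,q)$, then
\begin{equation}\label{eq:necessary}
  \E_{k\sim\pi}\exp\big(60\Lambda n\MMD_k^2(p,q)\big)\ge1+c\,s(\pi).
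\end{equation}
Equivalently, by the Donsker--Varadhan formula,
\[
  \exists\rho\;:\quad\E_{k\sim\rho}\MMD_k^2(p,q)\ge\frac{\log(1+c\,s(\pi))+\KL(\rho\|\pi)}{60\Lambda n}.
\]
\end{theorem}

\textbf{Discussion.}
When $s(\pi)$ is of order one, this is \eqref{eq:sufficient} with a different constant.
It holds for each prior and each direction $p_1-q_1$ separately, so the KL term is a real cost of the test.

The shared component $r$ carries no signal.
Its purpose is to create noise, since a chance imbalance between $x_+$ and $x_-$ moves the estimates for many kernels at once.
If \eqref{eq:necessary} fails, this effect dominates the statistic, both for the true labels and for most permuted ones.
FUSE then behaves like a comparison of two fair coins, and rejects with probability little more than $\alpha$.

\section{Sample Complexity of the Best Fixed Prior}\label{sec:best}

Fix $\beta\in(0,1-\alpha)$ and $\Lambda\ge1$.
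Let $n_{\mathrm{fuse}}$ be the least $n\ge2$ for which FUSE, with some fixed prior and some $\lambda\le\Lambda n$, has power at least $1-\beta$ against every pair in $\cA_\eps$.
The prior may depend on $\cH$, $\eps$ and $n$.
Define $n_{\mathrm{one}}$ in the same way for the MMD permutation test with a single fixed kernel from $\cK$.

\begin{theorem}[Best Fixed Prior and Best Fixed Kernel]\label{th:main}
There is an $\eps_0>0$ such that, for every $\cX$, every $\cH$ and every $\eps\le\eps_0$,
\[
  n_{\mathrm{fuse}}\asymp\frac{R(\cH)}{\eps^2}
  \qquad\text{and}\qquad
  n_{\mathrm{one}}\asymp\frac{M(\cH)}{\eps^2}.
\]
Both $\eps_0$ and the implied constants depend only on $\alpha,\beta,\Lambda$.
The upper bounds hold for all $\eps\in(0,1]$.
The first is attained, at any prescribed $\lambda\ge n/4$, by a prior on the kernels
\begin{equation}\label{eq:kg}
  k_g(x,y)=1-t+t\,g(x)g(y),\qquad g\in\{\pm1\}^{\cX},\qquad t=\frac{n(n-1)}{8(2n-1)\lambda}.
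\end{equation}
\end{theorem}

\textbf{Discussion.}
Each kernel in \eqref{eq:kg} sees one binary feature.
So, up to a constant, priors over smooth or deep kernels have no worst-case statistical advantage over priors on classifiers.
The theorem also measures the gain from fusing, which is the ratio $M(\cH)/R(\cH)$.
We have
\begin{equation}\label{eq:RM}
  R(\cH)\lesssim M(\cH)\le4e^{R(\cH)}.
\end{equation}
The first inequality follows from Theorem~\ref{th:main}, because FUSE-1 with a point prior is the MMD test.
The second follows by taking the kernel $\E_{g\sim\Pi}\,g(x)g(y)$; see \eqref{eq:advantage}.
The gain is therefore at most exponential, and parities show that it can be this large (Section~\ref{sec:examples}).

To see why privacy appears, note that the Gibbs posterior of FUSE-1 has density proportional to $\exp(\lambda\uMMD_k)$.
This is the exponential mechanism of \citet{mcsherry2007}, with privacy parameter of order $\lambda/n$.
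The usual temperatures are exactly those at which this parameter stays bounded.
Our proof does not rely on this observation.

\textbf{Additional Technical Results.}
Theorem~\ref{th:converse} provides only weak and unevenly distributed evidence.
Against one pair, many kernels may have a tiny MMD.
Against another, exponentially few may have a large one.
The following theorem turns either kind of evidence into a classifier.

\begin{theorem}[Boosting a Prior over Kernels]\label{th:boost}
Let $c\in(0,1]$ and $L>0$, and let $\pi$ be a fixed prior with $s(\pi)>0$.
Suppose that
\[
  \E_{k\sim\pi}\exp\big(L\MMD_k^2(p,q)\big)\ge1+c\,s(\pi)\qquad\text{for all }(p,q)\in\cA_1 .
\]
Then $R(\cH)\le CL$, where $C$ depends only on $c$.
\end{theorem}

The proof builds a random walk on functions which does not know $h$ or $\mu$.
As long as its sign is inaccurate, there is some $j\ge1$ such that the next step lowers a surrogate loss by order $j/L$ with probability $e^{-O(j)}$.
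The loss starts at one, so the total cost is $e^{-O(L)}$ whichever values of $j$ occur.

\section{Arbitrary Temperatures and Label-Free Priors}\label{sec:consistency}

One might hope to escape Theorem~\ref{th:main} by increasing $\lambda$, or by asking only for power against large differences.
The next result shows that neither makes a new class uniformly testable.

\begin{theorem}[Arbitrary Temperatures]\label{th:anytemp}
Suppose that $M(\cH)=\infty$, or equivalently $R(\cH)=\infty$.
For every fixed prior, every $\lambda>0$, every $n\ge2$ and every $\eps\in(0,1)$,
\[
  \inf_{(p,q)\in\cA_\eps}\Pr_{p\times q}(\text{FUSE rejects})\le\alpha+\frac{4}{(1-\eps)\sqrt n}.
\]
\end{theorem}

For comparison we record what other designs achieve.
The arguments here are standard ones, in the spirit of the VC-based tests of \citet{kifer2004} and the exchangeable priors of \citet{catoni2007}.
Let $\cH_{\sZ}\subseteq\cH$ contain one representative, chosen using $\pool$ only, of each restriction of $\cH$ to the pooled sample.

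\begin{theorem}[Label-Free Priors and Hard Maxima]\label{th:free}
Let $\cH$ have VC dimension at most $d$, where $d\ge1$, and let $\eps\in(0,1]$.
For a universal constant $C$, the following tests have power at least $1-\beta$ on $\cA_\eps$.
\begin{enumerate}
\item[(a)] FUSE with $\lambda\ge n/4$ and the uniform prior on $(k_g)_{g\in\cH_{\sZ}}$, if $n\ge C\eps^{-2}\big(d\log\frac2\eps+\log\frac{2}{\alpha\beta}\big)$.
\item[(b)] For the same $n$, the permutation test based on the maximum of $\uMMD_k$ over the fixed kernels $k(x,y)=h(x)h(y)$, $h\in\cH$, or on any statistic within $1/n$ of this maximum.
\item[(c)] The MMD test with a suitable single label-free kernel, if $n\ge(C/\eps)^{d+2}/(\alpha\beta)$.
\end{enumerate}
If the VC dimension is infinite, every level-$\alpha$ test has worst-case power at most $\alpha$ on $\cA_\eps$.
\end{theorem}

\textbf{Discussion.}
Fix $\eps\in(0,1)$.
Call a design \emph{uniformly consistent} if its worst-case power on $\cA_\eps$ can be made to tend to one, with all parameters chosen afresh for each $n$.
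Theorems~\ref{th:main}, \ref{th:anytemp} and~\ref{th:free} give the following necessary and sufficient conditions.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & One kernel & FUSE, any $\lambda$\\
\midrule
Fixed & $R(\cH)<\infty$ & $R(\cH)<\infty$\\
Label-free & finite VC dimension & finite VC dimension\\
\bottomrule
\end{tabular}
\end{center}
The two proposals of \citet{biggs2023} thus play different roles.
Label-free learning determines which classes can be tested, and reaches every class that any test can handle.
Fusing affects only how many samples are needed.

Part (b) shows that the soft maximum can be worse than the hard maximum over the same kernels by an unbounded factor.
It also shows that Theorem~\ref{th:main} needs a restriction on $\lambda$.
For finite $\cH$ and a uniform prior, FUSE-1 with $\lambda\ge n\log|\cH|$ is within $1/n$ of the hard maximum.

\section{Examples}\label{sec:examples}

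Table~\ref{tab:examples} combines our results with known values of $R$ and $M$.

\begin{table}[h]
\centering
\caption{Sample sizes for constant $\alpha,\beta,\Lambda$ and a small constant $\eps$.}\label{tab:examples}
\medskip
\begin{tabular}{lccc}
\toprule
Class $\cH$ & Best fixed kernel & Best fixed prior & Label-free prior\\
\midrule
Thresholds on $\{0,\dots,2^b-1\}$ & $\Theta(b^2)$ & $\Theta(b)$ & $O(1)$\\
Thresholds on $\mathbb{N}$ & $\infty$ & $\infty$ & $O(1)$\\
Halfspaces on $\{0,\dots,2^b-1\}^d$ & $\Omega(d^2b)$ & $\Theta(d^2b)$ & $O(d)$\\
Parities on $\{0,1\}^b$ & $\Theta(2^b)$ & $\Theta(b)$ & $O(b)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Thresholds.}
On $2^b$ points, $R\asymp b$ \citep{feldman2015} and the optimal margin has order $1/b$ \citep{forster2003}.
Both $R$ and $M$ are therefore infinite on $\mathbb{N}$.
By Theorem~\ref{th:anytemp}, for any sequence of fixed priors and temperatures, there are pairs at Kolmogorov--Smirnov distance $0.99$ against which the power of FUSE is at most $\alpha+O(n^{-1/2})$.

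\textbf{Halfspaces.}
\citet{feldman2015} prove $R=\Omega(d^2b)$, and Sauer's lemma gives $R\le1+\log|\cH|=O(d^2b)$.
The VC dimension is $d+1$.
Even for binary features, looking at the unlabelled sample saves a factor of at least order $d$.

\textbf{Parities.}
The VC dimension and $\log_2|\cH|$ both equal $b$.
Since $R$ is at least a constant times the VC dimension, $R\asymp b$.
The optimal margin has order $2^{-b/2}$ \citep{forster2002}, so fusing gains exponentially over every fixed kernel.

\section{Conclusions}\label{sec:conclusion}

We have shown that the KL condition for MMD-FUSE has a converse, and that the best fixed prior has the sample complexity of pure private learning, scaled by $\eps^{-2}$.
Dependence on the pooled sample is therefore something that no amount of prior design can replace.

Our results have some limits.
They are for equal sample sizes, and we have not optimised the dependence on $\alpha$, $\beta$ or $\Lambda$; the constant $\eps_0$ produced by the proof is very small.
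The hard pairs share two heavy atoms, so the bounds do not apply to classes of smooth densities.
For FUSE-N we used a constant diagonal, and without it the normaliser might itself act as a form of label-free learning.

The main question left open is the trade-off between $n$ and $\lambda$.
For $b$-bit thresholds, $\lambda\asymp n$ forces $n\asymp b$, while $\lambda\asymp b$ allows constant $n$.
We do not know whether $\max(n,\lambda)\gtrsim R(\cH)$ is necessary in general.

\clearpage
\appendix
\section*{Overview of Appendices}
\begin{description}
\item[Appendix~\ref{app:tools}] Elementary facts about labellings, calibration and exponential moments.
\item[Appendix~\ref{app:converse}] The necessary condition for power (Theorem~\ref{th:converse}).
\item[Appendix~\ref{app:boost}] Boosting (Theorem~\ref{th:boost}) and the lower bounds of Theorem~\ref{th:main}.
\item[Appendix~\ref{app:upper}] The upper bounds of Theorem~\ref{th:main}, and Theorem~\ref{th:free}.
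\item[Appendix~\ref{app:anytemp}] Arbitrary temperatures (Theorem~\ref{th:anytemp}).
\end{description}

\section{Preliminary Results}\label{app:tools}

\subsection{FUSE as a Function of the Labels}

A \emph{labelling} is a vector $\ell\in\{\pm1\}^{2n}$ with $\sum_i\ell_i=0$.
The true labelling $\ell^*$ is positive on the first $n$ indices.
Permuting $\sZ$ uniformly amounts to drawing a uniform labelling, and we write $\Pr_\ell$ and $\E_\ell$ for this draw with $\sZ$ held fixed.
Much as in \citet{kim2022}, we can generate $\ell$ from a uniform perfect matching of the indices, by giving each pair the labels $(+,-)$ or $(-,+)$ according to independent fair coins.

Define
\[
  W_k(\ell)=\frac1n\Big\|\sum_i\ell_i\phi_k(Z_i)\Big\|^2,\qquad
  V_k=\frac{1}{n(n-1)}\sum_i\|\phi_k(Z_i)-\bar\phi_k\|^2,\qquad
  a_n=\frac{2n-1}{2n-2}\in(1,\tfrac32],
\]
where $\bar\phi_k$ is the average of the $2n$ features.
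Let $S_+$ and $S_-$ be the sums of the features with each label.
The estimate under $\ell$ is
\begin{equation}\label{eq:ustat}
  \uMMD_k(\ell)=\frac{\|S_+\|^2+\|S_-\|^2-\sum_i\|\phi_k(Z_i)\|^2}{n(n-1)}-\frac{2\langle S_+,S_-\rangle}{n^2}
  =\frac{a_n}{n}W_k(\ell)-V_k,
\end{equation}
as one sees by expanding in $S_++S_-$ and $S_+-S_-$.
FUSE is therefore the permutation test based on
\begin{equation}\label{eq:F}
  F(\ell)=\E_{k\sim\pi}\big[w_k\,e^{\theta_kW_k(\ell)}\big],\qquad
  \theta_k=\frac{a_n\lambda_k}{n},\qquad w_k=e^{-\lambda_kV_k}.
\end{equation}
Neither $\theta_k$ nor $w_k$ depends on $\ell$.
Since $0\le V_k\le2/(n-1)\le3a_n/n$, we have $e^{-3\theta_k}\le w_k\le1$.
We also have $\widehat N_k\le4a_n\le6$.

\subsection{Calibration}

For a statistic $F$, let $u=\Pr_\ell(F(\ell)\ge F(\ell^*))$ be the exact permutation $p$-value.
Given $\sZ$, the test rejects with probability $G(u)$, where
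\[
  G(x)=\Pr\big(1+\Bin(B,x)\le\alpha(B+1)\big).
\]
This is a non-increasing polynomial on $[0,1]$.
A binomial variable with a uniform parameter is uniform on $\{0,\dots,B\}$, so $\int_0^1G\le\alpha$.
Call $u_0$ \emph{valid} if $\Pr(u_0\le x)\le x$ for all $x\ge0$.
For valid $u_0$ and a constant $z\ge0$, it follows that
\begin{equation}\label{eq:cal1}
  \E\,G\big((u_0-z)_+\big)\le\int_0^1G\big((x-z)_+\big)\,dx\le\alpha+z.
\end{equation}
Under the null, $u$ is valid conditionally on $\pool$.
In the other direction, Markov's inequality gives
\begin{equation}\label{eq:cal2}
  1-G(x)\le\frac{Bx}{\lfloor\alpha(B+1)\rfloor}\le\frac{2x}{\alpha}.
\end{equation}

\subsection{An Exponential Moment Bound}

The next bound uses the standard Gaussian linearisation \citep[see \emph{e.g.}][]{rudelson2013}.

\begin{theorem}\label{th:mgf}
Let $\eta_i$ be finitely many independent variables with $\E e^{x\eta_i}\le e^{\omega x^2/2}$ for all real $x$.
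Let $v_i$ be vectors in a Hilbert space with $\sigma:=2\omega\sum_i\|v_i\|^2\le1/2$.
Then $\E\exp\big(\|\sum_i\eta_iv_i\|^2\big)\le1+\sigma$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be standard Gaussian on the span of the $v_i$, and let $\Sigma=\sum_iv_i\otimes v_i$.
The expectation equals
\[
  \E\exp\Big(\sqrt2\sum_i\eta_i\langle\Gamma,v_i\rangle\Big)\le\E e^{\omega\langle\Gamma,\Sigma\Gamma\rangle}=\det(I-2\omega\Sigma)^{-1/2}\le(1-\sigma)^{-1/2}\le1+\sigma.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}

Write $s=s(\pi)$ and $D_k=\|\phi_k(x_+)-\phi_k(x_-)\|\le2$, so that $s/2\le\E_\pi D_k^2\le s$.
Set
\[
  \eta=\delta^2/49,\qquad T=\sqrt{2/\eta},\qquad\tau=e^{-9\Lambda}\eta^2/64 .
\]
We assume that \eqref{eq:necessary} fails, and show that the power is less than $\alpha+\delta$ when $\eps_0$ and $c$ are small enough.

\paragraph{Coupling.}
Draw independently $Z_i^0\sim r$, $I_i\sim\mathrm{Bernoulli}(\eps)$, and $Z_i^1$ with law $p_1$ for $i\le n$ and $q_1$ for $i>n$.
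Then $Z_i=Z_i^{I_i}$ has the required law.
With probability at least $1-2n\eps$, $\sZ$ equals the null sample $(Z_i^0)_i$, so the power is at most $\alpha+2n\eps$.
For small $\eps_0$ this settles the case $n<49/\eta^2$.
From now on $n\ge49/\eta^2$ and $\eps_0\le\eta/2$.

The event $\mathcal{E}=\{\sum_iI_i<n\}$ has probability at least $1-2\eps\ge1-\eta$.
On it, some number $m\ge n+1$ of the points lie in $\{x_+,x_-\}$.
Hence at least $m(m-2)/2\ge n(n-1)/2$ ordered pairs of points coincide, and $\widehat N_k\in[1/2,6]$ for kernels with unit diagonal.
Put $\theta=\sqrt2a_n\lambda/n\le3\Lambda$.
For both statistics, on $\mathcal{E}$,
\begin{equation}\label{eq:theta}
  \theta/4\le\theta_k\le\theta,\qquad e^{-9\Lambda}\le w_k\le1 .
\end{equation}

\paragraph{The two-point statistic.}
Let $\xi_i=\pm1$ according as $Z_i^0=x_\pm$.
These are independent fair signs.
Define
\[
  t(\ell)=\frac{1}{\sqrt n}\Big|\sum_i\ell_i\xi_i\Big|,\qquad
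  F_0(t)=\E_\pi\big[w_k\exp(\theta_kD_k^2t^2/4)\big],
\]
where $w_k$ and $\theta_k$ are those of the actual sample $\sZ$.
If $t\ge0$ and $t'\ge t+\eta$, then $t'^2-t^2\ge\eta^2$.
So on $\mathcal{E}$,
\begin{equation}\label{eq:slope}
  F_0(t')-F_0(t)\ge\frac{\eta^2}{4}\E_\pi[w_k\theta_kD_k^2]\ge2\theta\tau s .
\end{equation}

\paragraph{Approximating $F$ by $F_0$.}
Fix any labelling $\ell$, and let $U_i=\phi_k(Z_i^1)-\phi_k(Z_i^0)$.
Then $W_k(\ell)=\|A_k+H_k\|^2$, where
\[
  A_k=\frac1{\sqrt n}\sum_i\ell_i\phi_k(Z_i^0),\qquad H_k=\frac1{\sqrt n}\sum_i\ell_iI_iU_i .
\]
Write $x=\|A_k\|$ and $y=\|H_k\|$.
Since $\sum_i\ell_i=0$, we have $x=D_kt(\ell)/2$.
On $\mathcal{E}\cap\{t(\ell)\le T\}$ we have $x\le T$.
The mean value theorem and \eqref{eq:theta} then give, for any $v\in(0,1]$,
\begin{align}
  \frac{w_k}{\theta}\big|e^{\theta_kW_k(\ell)}-e^{\theta_kx^2}\big|
  &\le(2xy+y^2)\,e^{6\Lambda T^2+6\Lambda y^2}
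  \le e^{6\Lambda T^2}\Big(vx^2+\frac2v\,y^2e^{12\Lambda y^2}\Big)\nonumber\\
  &\le e^{6\Lambda T^2}\Big(vT^2D_k^2+\frac2v\big(e^{15\Lambda y^2}-1\big)\Big).\label{eq:pointwise}
\end{align}
The mean of $H_k$ over the sample is $n^{-1/2}\big(\sum_{i\le n}\ell_i\big)\big(p(\phi_k)-q(\phi_k)\big)$.
Its squared norm is at most $n\MMD_k^2(p,q)$.
Since $y^2\le2\|H_k-\E H_k\|^2+2\|\E H_k\|^2$, we get
\begin{equation}\label{eq:split}
  2\big(e^{15\Lambda y^2}-1\big)\le\big(e^{60\Lambda\|H_k-\E H_k\|^2}-1\big)+\big(e^{60\Lambda n\MMD_k^2(p,q)}-1\big).
\end{equation}
The last bracket has $\pi$-mean less than $cs$, because \eqref{eq:necessary} fails.

To bound the first bracket, let $\zeta_i$ be fresh fair signs.
The variables $\zeta_iI_i$ satisfy the assumption of Theorem~\ref{th:mgf} with
\[
  \omega=\sup_{z\ne0}\frac{2}{z^2}\log\big(1+\eps_0(\cosh z-1)\big).
\]
For any $z_0>0$, considering $|z|\ge z_0$ and $|z|\le z_0$ separately shows that $\omega\le\max(2/z_0,\,\eps_0\cosh z_0)$.
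Thus $\omega\to0$ as $\eps_0\to0$, and we may assume $3840\Lambda\omega\le1/2$.
We symmetrise, and then apply Theorem~\ref{th:mgf} conditionally on the $U_i$, which satisfy $\sum_i\|U_i\|^2\le8n$:
\[
  \E e^{60\Lambda\|H_k-\E H_k\|^2}\le\E\exp\Big(\frac{240\Lambda}{n}\Big\|\sum_i\zeta_iI_iU_i\Big\|^2\Big)\le1+\frac{480\Lambda\omega}{n}\sum_i\E\|U_i\|^2 .
\]
Since $\E_\pi\|U_i\|^2\le s$, the first bracket in \eqref{eq:split} has mean at most $960\Lambda\omega s$ over $\pi$ and the sample.
Averaging \eqref{eq:pointwise} now yields
\[
  \E\Big[\big|F(\ell)-F_0(t(\ell))\big|\,\bm 1_{\mathcal{E}\cap\{t(\ell)\le T\}}\Big]\le\theta s\,e^{6\Lambda T^2}\Big(vT^2+\frac{960\Lambda\omega+c}{v}\Big).
\]
Choose $v$, and then $\eps_0$ and $c$, so that this is at most $\eta\,\theta\tau s$.
These choices depend only on $\delta$ and $\Lambda$.

Call $\ell$ \emph{bad} if $\mathcal{E}$ fails, or $t(\ell)>T$, or $|F(\ell)-F_0(t(\ell))|>\theta\tau s$.
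Since $\E t(\ell)^2=2$, Markov's inequality shows that each fixed $\ell$, including $\ell^*$, is bad with probability at most $3\eta$.

\paragraph{Near ties are rare.}
Let $S$ and $S'$ be the sums of $\ell_i^*\xi_i$ over the indices where $\ell$ agrees and disagrees with $\ell^*$.
Then
\[
  \sqrt n\,|t(\ell)-t(\ell^*)|=\big||S-S'|-|S+S'|\big|=2\min(|S|,|S'|).
\]
For uniform $\ell$, the number of agreements is twice a hypergeometric variable, and has mean $n$ and variance $n^2/(2n-1)\le n$.
So both sums have at least $n/2$ terms, except with probability $4/n$.
A sum of $m$ fair signs has atoms of mass at most $m^{-1/2}$, spaced $2$ apart.
Therefore
\[
  \E\,\Pr_\ell\big(|t(\ell)-t(\ell^*)|<\eta\big)\le\frac4n+2\Big(\frac{\eta\sqrt n}{2}+1\Big)\sqrt{\frac2n}\le2\eta+\frac{7}{\sqrt n}\le3\eta .
\]

\paragraph{Comparing $p$-values.}
The variable $u_0=\Pr_\ell(t(\ell)\ge t(\ell^*))$ is valid, because the $\xi_i$ are i.i.d.
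If neither $\ell$ nor $\ell^*$ is bad and $t(\ell)\ge t(\ell^*)+\eta$, then \eqref{eq:slope} gives $F(\ell)\ge F(\ell^*)$.
Hence $u\ge u_0-\Delta$, where
\[
  \Delta=\bm 1\{\ell^*\text{ bad}\}+\Pr_\ell(\ell\text{ bad})+\Pr_\ell\big(|t(\ell)-t(\ell^*)|<\eta\big),\qquad\E\Delta\le9\eta .
\]
By \eqref{eq:cal1}, the power is at most
\[
  \Pr(\Delta>3\sqrt\eta)+\E\,G\big((u_0-3\sqrt\eta)_+\big)\le\alpha+6\sqrt\eta<\alpha+\delta .
\]
This proves the theorem. \qed

\section{Boosting and Lower Bounds}\label{app:boost}

\subsection{Proof of Theorem~\ref{th:boost}}

We use the view of boosting as descent on a surrogate loss \citep{mason1999}, and we turn kernels into functions by Gaussian projection \citep[\emph{cf.}][]{arriaga2006}.
Priors over classifiers with a fixed advantage were boosted by \citet{beimel2013} and \citet{moran2023}.
Here the advantage varies from step to step, and the bound must not depend on $s=s(\pi)$.

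By Jensen's inequality, $\E_\pi\MMD_k^2(p,q)\le s$ for any pair.
Since $\cA_1$ is non-empty and $e^x-1\le xe^x$, the hypothesis gives $c\le Le^{4L}$.
In particular $L\ge ce^{-4}$.
Put $c_1=c/22$.

\paragraph{A random kernel.}
Fix $x_0\in\cX$, and let $\tilde k$ be the kernel with features $\phi_k(x)-\phi_k(x_0)$.
It has the same MMD as $k$, and $\tilde k(x,x)\le4$.
The finite measure $\bar\pi=\pi/s$ satisfies $\int\tilde k(x,x)\,d\bar\pi(k)\le1$ for all $x$.
Let $\mathcal{P}$ be a Poisson process on $\cK$ with intensity $\bar\pi$, and define
\[
  K=1+\int\tilde k\,d\bar\pi(k)+\sum_{k\in\mathcal{P}}\tilde k .
\]
For a distribution $\mu'$, write $\mu'[K]=\E_{x\sim\mu'}K(x,x)$.
We claim that for every $(p,q)\in\cA_1$ and every $\mu'$, there is an integer $j\ge1$ with
\begin{equation}\label{eq:claim}
  \Pr\Big(\MMD_K^2(p,q)\ge\frac{c_1j}{L}\ \text{ and }\ \mu'[K]\le8\Big)\ge c_1e^{-2j}.
\end{equation}
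By Markov's inequality, the Poisson sum contributes at most $2$ to $\mu'[K]$ with probability at least $1/2$.
Let $z_k=L\MMD_k^2(p,q)$.
If $\int z_k\,d\bar\pi\ge c/4$, the second term of $K$ provides the required MMD, and \eqref{eq:claim} holds with $j=1$.

Suppose instead that $\int z_k\,d\bar\pi<c/4$, and let $\cK_j=\{k:j\le z_k<j+1\}$.
The hypothesis says that $\int(e^{z_k}-1)\,d\bar\pi\ge c$.
Since $e^z-1\le2z$ on $[0,1]$, the set $\cK_0$ contributes less than $c/2$.
Hence $\sum_{j\ge1}e^{j+1}\bar\pi(\cK_j)\ge c/2$.
As $\sum_{j\ge1}e^{1-j}<2$, some $j\ge1$ has $\bar\pi(\cK_j)\ge ce^{-2j}/4$.
We also have $\bar\pi(\cK_j)\le\int z_k\,d\bar\pi\le1$.
So $\mathcal{P}$ has exactly one point in $\cK_j$ with probability at least $ce^{-2j}/(4e)$.
Independently, with probability at least $1/2$, its points outside $\cK_j$ contribute at most $2$ to $\mu'[K]$.
When both events occur, $\MMD_K^2(p,q)\ge j/L$ and $\mu'[K]\le1+1+4+2$.
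Since $8e<22$, this proves \eqref{eq:claim}.

\paragraph{A random step.}
Given $K$, let $\Gamma$ be a centred Gaussian process on $\cX$ with covariance $K$.
Independently, draw $J\ge1$ with $\Pr(J=j)=2^{-j}$.
A \emph{step} is the random function
\[
  \psi=\frac{\gamma_J}{480}\,\Gamma,\qquad\text{where }\gamma_j=\frac{1}{48}\sqrt{\frac{c_1j}{L}} .
\]
Its law depends only on $\pi$, $x_0$, $L$ and $c$.

Now fix $h\in\cH$ and a distribution $\mu$.
For $f\in L^2(\mu)$, define the loss $\mathcal{L}(f)=\mu\big((1-hf)_+^2\big)$.
Steps lie in $L^2(\mu)$ almost surely, because $K$ is almost surely bounded.
Call $f$ \emph{accurate} if $\mu(\operatorname{sign}f\ne h)\le1/4$, where $\operatorname{sign}0=1$.
We show that there are $c_2,C_2>0$, depending only on $c$, such that every inaccurate $f$ admits an integer $j\ge1$ with
\begin{equation}\label{eq:progress}
  \Pr\Big(\mathcal{L}(f+\psi)\le\mathcal{L}(f)-\frac{c_2j}{L}\Big)\ge2e^{-C_2j}.
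\end{equation}

Let $\nu$ be the signed measure with density $h(1-hf)_+$ with respect to $\mu$.
The inequality $(y-z)_+^2\le(y_+-z)^2$ gives
\begin{equation}\label{eq:smooth}
  \mathcal{L}(f+\psi)\le\mathcal{L}(f)-2\nu(\psi)+\mu(\psi^2).
\end{equation}
Let $m_+$ and $m_-$ be the masses of the positive and negative parts of $\nu$.
Every misclassified point has $(1-hf)_+\ge1$, so $m_++m_->1/4$.
Write $\|\nu\|_K^2=\iint K\,d\nu\,d\nu$.
The constant term of $K$ ensures that $\|\nu\|_K\ge|m_+-m_-|$.
We next check that, for some $j\ge1$,
\begin{equation}\label{eq:goodK}
  \Pr\big(\|\nu\|_K\ge\gamma_j\ \text{ and }\ \mu[K]\le24\big)\ge c_1e^{-2j}.
\end{equation}
If $m_+m_-=0$, then $\|\nu\|_K>1/4\ge\gamma_1$, by $L\ge ce^{-4}$, and we can take $j=1$.
Otherwise $\nu=m_+p-m_-q$ with $(p,q)\in\cA_1$, and we apply \eqref{eq:claim} with $\mu'=(\mu+p+q)/3$.
On the event there, $\mu[K]\le24$ and $\|p\|_K,\|q\|_K\le\sqrt{24}\le5$.
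Suppose that $m_-\ge m_+$; the other case is symmetric.
Then $m_-\ge1/8$ and $m_-(p-q)=\nu-(m_+-m_-)p$, so
\[
  \tfrac18\MMD_K(p,q)\le\|\nu\|_K+5|m_+-m_-|\le6\|\nu\|_K .
\]
This proves \eqref{eq:goodK}.

Condition on a kernel $K$ in the event of \eqref{eq:goodK}.
The variable $\nu(\Gamma)$ is centred Gaussian with variance $\|\nu\|_K^2$, so it is at least $\gamma_j$ with probability at least $0.15$.
By Markov's inequality, $\mu(\Gamma^2)>480$ with probability at most $0.05$.
If $\nu(\Gamma)\ge\gamma_j$, $\mu(\Gamma^2)\le480$ and $J=j$, then by \eqref{eq:smooth} the loss falls by at least $\gamma_j^2/480$.
Altogether this has probability at least $c_1e^{-2j}2^{-j}/10$.
So \eqref{eq:progress} holds with $c_2=c_1/(480\cdot48^2)$ and $C_2=3+\log(20/c_1)$.

\paragraph{A random walk.}
Starting from $f$, repeatedly toss a fair coin.
On heads, stop and output the sign of the current function.
On tails, add an independent step.
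Let $\Phi(f)=L\,\mathcal{L}(f)/c_2\ge0$.
We prove by strong induction on $\lfloor\Phi(f)\rfloor$ that the walk stops at an accurate function with probability at least $\frac12e^{-C_2\Phi(f)}$.

If $f$ is accurate, it is enough to stop at once.
Otherwise, by \eqref{eq:progress}, with probability at least $e^{-C_2j}$ the walk continues and moves to some $f'$ with $0\le\Phi(f')\le\Phi(f)-j$.
In particular, this case cannot arise when $\Phi(f)<1$.
The induction hypothesis applies to $f'$, and gives a success probability of at least $e^{-C_2j}\cdot\frac12e^{-C_2(\Phi(f)-j)}$, as required.

Let $\Pi$ be the law of the output when the walk starts from $f=0$.
It does not depend on $h$ or $\mu$, and $\mathcal{L}(0)=1$.
Therefore $R(\cH)\le1+\log2+C_2L/c_2$.
Since $L\ge ce^{-4}$, this is at most $CL$. \qed

\subsection{Lower Bounds in Theorem~\ref{th:main}}

Take $\eps_0$ and $c$ from Theorem~\ref{th:converse} with $\delta=1-\beta-\alpha$.
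Suppose that FUSE with a fixed prior $\pi$ and $\lambda\le\Lambda n$ has power at least $1-\beta$ on $\cA_\eps$.
Then $s=s(\pi)>0$.
For each $(p_1,q_1)\in\cA_1$, the pair $(p,q)$ of Theorem~\ref{th:converse} has $p-q=\eps(p_1-q_1)$, and so lies in $\cA_\eps$.
With $L=60\Lambda n\eps^2$, we obtain
\[
  \E_\pi\exp\big(L\MMD_k^2(p_1,q_1)\big)\ge1+cs\qquad\text{for all }(p_1,q_1)\in\cA_1 .
\]
Theorem~\ref{th:boost} gives $R(\cH)\le60C\Lambda n\eps^2$.

The MMD test with kernel $k$ is FUSE-1 with a point prior and $\lambda=n$.
In this case the display reads $L\MMD_k^2(p_1,q_1)\ge\log(1+cs)\ge cs/5$.
The kernel $\tilde k/s$ belongs to $\cK$, and its squared MMD is at least $c/(5L)$ on $\cA_1$.
Hence $M(\cH)\le20L/c$. \qed

\section{Power Analysis}\label{app:upper}

For $f:\cX\to[-1,1]$, let $S_f(\ell)=\sum_i\ell_if(Z_i)$.
Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
  \Pr\big(S_f(\ell^*)\le n(p(f)-q(f))-z\big)\le e^{-z^2/(4n)}\qquad(z\ge0).
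\end{equation}
Generating $\ell$ from a matching, and using Theorem~\ref{th:mgf} with $\omega=1$ for the first bound, we have for every $\sZ$
\begin{equation}\label{eq:null}
  \E_\ell\,e^{S_f(\ell)^2/(16n)}\le\tfrac32,\qquad\E_\ell W_k(\ell)\le4 .
\end{equation}

\subsection{Upper Bounds in Theorem~\ref{th:main}}

\paragraph{Priors on binary features.}
The constant in \eqref{eq:kg} is $t=n/(16a_n\lambda)\le1/4$.
So $k=k_g$ has unit diagonal and values in $[1/2,1]$, which gives $\widehat N_k\in[1,6]$ and $\lambda_k\in[\lambda/\sqrt6,\lambda]$.
Moreover, $W_k=tS_g^2/n$ and $V_k\le2t/(n-1)$.
Hence
\[
  \frac{S_g^2}{40n}\le\theta_kW_k\le\frac{S_g^2}{16n},\qquad\frac34\le e^{-1/4}\le w_k\le1 .
\]
Let the prior be the law of $k_g$ for $g\sim\Pi$, where $\Pi$ is fixed or label-free.
By \eqref{eq:null}, $\E_\ell F(\ell)\le3/2$, so $u\le3/(2F(\ell^*))$.
By \eqref{eq:cal2},
\begin{equation}\label{eq:accept}
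  \Pr(\text{no rejection}\mid\sZ)\le\frac4\alpha\Big(\E_{g\sim\Pi}\,e^{S_g(\ell^*)^2/(40n)}\Big)^{-1}.
\end{equation}

\paragraph{The best fixed prior.}
Let $R=R(\cH)<\infty$, and choose $\Pi$ such that $\Pi\{g:\mu(g\ne h)\le1/4\}\ge e^{-R}$ for all $h\in\cH$ and all $\mu$.
Given $(p,q)\in\cA_\eps$, take $(p_1,q_1)$ as in \eqref{eq:jordan}, separated by $h$, and let $\mu=(p_1+q_1)/2$.
Every $g$ in the set $\mathcal{G}=\{g:\mu(g\ne h)\le1/4\}$ satisfies
\begin{equation}\label{eq:advantage}
  p(g)-q(g)=2\TV(p,q)\,\mu(hg)\ge\TV(p,q)\ge\eps .
\end{equation}
Let $\bar g=\E_\Pi[g\mid g\in\mathcal{G}]$.
By \eqref{eq:hoeffding}, $S_{\bar g}(\ell^*)\ge n\eps/2$ except with probability $e^{-n\eps^2/16}$.
By Jensen's inequality, the expectation in \eqref{eq:accept} is at least $\exp\big(S_{\bar g}(\ell^*)^2/(40n)-R\big)$.
The type II error is therefore at most
\begin{equation}\label{eq:typeII}
  e^{-n\eps^2/16}+\frac4\alpha\,e^{R-n\eps^2/160}.
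\end{equation}
This is at most $\beta$ once $n\ge160\,\eps^{-2}\big(R+\log\frac{8}{\alpha\beta}\big)$.

\paragraph{The best fixed kernel.}
For a single fixed or label-free kernel, \eqref{eq:ustat} and \eqref{eq:null} give $u\le4/W_k(\ell^*)$.
So
\begin{equation}\label{eq:acceptone}
  \Pr(\text{no rejection}\mid\sZ)\le\frac{8}{\alpha W_k(\ell^*)}.
\end{equation}
Choose $k$ with $\MMD_k^2\ge2/M(\cH)$ on $\cA_1$.
For $(p,q)\in\cA_\eps$, \eqref{eq:jordan} shows that $\gamma=\MMD_k(p,q)$ satisfies $\gamma^2\ge2\eps^2/M(\cH)$.
The unit-norm witness function $f$ has $|f|\le1$, $p(f)-q(f)=\gamma$ and $W_k\ge S_f^2/n$.
By \eqref{eq:hoeffding} and \eqref{eq:acceptone}, the type II error is at most $e^{-n\gamma^2/16}+32/(\alpha n\gamma^2)$.
This is at most $\beta$ once $n\ge24M(\cH)/(\alpha\beta\eps^2)$. \qed

\subsection{Proof of Theorem~\ref{th:free}}

Let $h\in\cH$ be an optimal classifier for $(p,q)\in\cA_\eps$, so that $p(h)-q(h)\ge2\eps$.
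By \eqref{eq:hoeffding}, $S_h(\ell^*)\ge n\eps$ except with probability $e^{-n\eps^2/4}$, and we work on this event.
Some member of $\cH_{\sZ}$ agrees with $h$ on the sample.
For $n$ as in (a) and large $C$, Sauer's lemma gives
\[
  \log|\cH_{\sZ}|\le d\log(2en/d)\le n\eps^2/80 .
\]

For (a), the bound in \eqref{eq:accept} is at most $\frac4\alpha|\cH_{\sZ}|e^{-n\eps^2/40}\le\frac4\alpha e^{-n\eps^2/80}$, which suffices.

For (b), let $W(\ell)=\max_{g\in\cH_{\sZ}}S_g(\ell)^2/n$.
By \eqref{eq:ustat}, the statistic multiplied by $n/a_n$ lies in $[W-4,W+1]$.
A union bound and \eqref{eq:null} give
\[
  u\le\Pr_\ell\big(W(\ell)\ge n\eps^2-5\big)\le\tfrac32|\cH_{\sZ}|\,e^{(5-n\eps^2)/16},
\]
and we conclude by \eqref{eq:cal2}.

For (c), use $\pool$ to choose a smallest set $\mathcal{C}\subseteq\cH$ such that each member of $\cH$ differs from some member of $\mathcal{C}$ on at most an $\eps/8$ fraction of the sample.
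By \citet{haussler1995}, $|\mathcal{C}|\le e(d+1)(16e/\eps)^d$.
Take $k(x,y)=|\mathcal{C}|^{-1}\sum_{g\in\mathcal{C}}g(x)g(y)$.
Some $g\in\mathcal{C}$ has $S_g(\ell^*)\ge n\eps/2$, so $W_k(\ell^*)\ge n\eps^2/(4|\mathcal{C}|)$.
Now apply \eqref{eq:acceptone}.

Finally, suppose that $\cH$ shatters a set of size $2m$ for every $m$.
Let $p$ and $q$ be uniform on the two halves of a random equal split of this set, so that $(p,q)\in\cA_1$.
Compare this mixture with the null in which both laws are uniform on the whole set.
In either case, conditionally on having no repeated value, $\sZ$ is a uniform tuple of distinct points.
The probability of a repeat tends to zero as $m\to\infty$.
So the worst-case power is at most $\alpha$. \qed

\section{Proof of Theorem~\ref{th:anytemp}}\label{app:anytemp}

The two forms of the hypothesis are equivalent by \eqref{eq:RM}.
Fix $\pi,\lambda,n,\eps$.
We may assume $s(\pi)>0$, and we take $x_\pm$, $r$ and $D_k$ as before.
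Put $\varrho=(1-\eps)^2/2$.
Every distribution from which we sample below gives mass at least $(1-\eps)/2$ to each of $x_+$ and $x_-$.

For FUSE-N, replace $\widehat N_k$ by $\max\big(\widehat N_k,\frac{2}{n(n-1)}\big)$.
This changes nothing if $Z_i=Z_{n+i}$ for some $i$.
It therefore changes the power by at most $e^{-n\varrho}\le1/((1-\eps)\sqrt n)$.
For both statistics, \eqref{eq:F} now holds with $\lambda_k\in[\lambda/\sqrt6,n\lambda]$.
Also, each $F(\ell)$ is the $\pi$-mean of a continuous function of $(k(Z_i,Z_{i'}))_{i<i'}\in[-1,1]^{\binom{2n}{2}}$.

\paragraph{Alternatives that no kernel product detects.}
For a finite tuple $\bm e=(e_1,\dots,e_m)$ of non-negative integers, let $K_{\bm e}=\prod_l\E_\pi[k^{e_l}]\in\cK$, with powers and products taken pointwise.
Let $K^*$ be a convex combination of all these countably many kernels, with positive weights.
Since $M(\cH)=\infty$, there are pairs $(p_1^j,q_1^j)\in\cA_1$ whose MMD under $K^*$ tends to zero.
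Put
\[
  p^j=(1-\eps)r+\eps p_1^j,\qquad q^j=(1-\eps)r+\eps q_1^j .
\]
Then $(p^j,q^j)\in\cA_\eps$, and $\MMD_{K_{\bm e}}(p^j,q^j)\to0$ for every $\bm e$.
We claim that every continuous function $\Psi$ of the vector $(F(\ell))_\ell$ satisfies
\begin{equation}\label{eq:weak}
  \E_{p^j\times q^j}\Psi-\E_{p^j\times p^j}\Psi\to0\qquad\text{as }j\to\infty .
\end{equation}

By the Stone--Weierstrass theorem, $\Psi$ is a limit, uniformly in $\sZ$, of linear combinations of functions
\[
  \E_{k_1,\dots,k_m}\prod_{l=1}^mQ_l\big((k_l(Z_i,Z_{i'}))_{i<i'}\big),
\]
where the $k_l$ are independent draws from $\pi$ and the $Q_l$ are monomials.
It suffices to prove \eqref{eq:weak} for one such function.
Fix the kernels and all points except $Z_i$.
The product then has the form $z\mapsto C\prod_l\prod_{a\le e_l}k_l(z,z_{l,a})$, where $|C|\le1$ and $\bm e$ depends only on $i$ and the monomials.
This is the inner product of $\bigotimes_l\phi_{k_l}(z)^{\otimes e_l}$ with a vector of norm at most one.
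Its means under $p^j$ and $q^j$ thus differ by at most the MMD for the kernel $\prod_lk_l^{e_l}$.
By Jensen's inequality, the average of this MMD over the kernels is at most $\MMD_{K_{\bm e}}(p^j,q^j)$.
Changing the laws of $Z_{n+1},\dots,Z_{2n}$ one at a time proves \eqref{eq:weak}.

\paragraph{Near ties are rare.}
Generate $\ell$ from a matching, and let $H$ be the number of pairs whose two values are $x_+$ and $x_-$.
Condition on $\sZ$, on the matching, and on the coins of all other pairs.
Then $F(\ell)$ is a function of the number $t\sim\Bin(H,1/2)$ of these $H$ pairs in which $x_+$ is labelled positively.
The second difference of $W_k$ in $t$ is $8D_k^2/n$.
Since $e^y\ge e^x(1+y-x)$ and $W_k\ge0$, the second difference of $F$ is at least
\[
  \frac8n\,\E_\pi[w_k\theta_kD_k^2]\ge2\tau,
\]
for some $\tau>0$ depending on $\pi,\lambda,n$ but not on $\sZ$ or $j$.

For integers $t_1<t_2<t_3$ it follows that $F(t_2)\le\max(F(t_1),F(t_3))-\tau$.
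So an interval $[x,x+\tau)$ contains $F(t)$ for at most two values of $t$.
Each value has probability at most $(H+1)^{-1/2}$.
Define
\[
  \Delta=\sup_x\Pr_\ell\big(x\le F(\ell)<x+\tau\big),
\]
which is a function of $\pool$.
Under $p^j\times p^j$, the count $H$ is binomial with $n$ trials and success probability at least $\varrho$.
Hence
\[
  \E\Delta\le2\sqrt{\E\frac{1}{H+1}}\le\frac{2}{\sqrt{n\varrho}}\le\frac{3}{(1-\eps)\sqrt n}.
\]

\paragraph{Comparing $p$-values.}
Let $\chi(x)=\min(1,x_+/\tau)$ and $\Psi=G\big(\E_\ell\,\chi(F(\ell)-F(\ell^*))\big)$.
This is a continuous function of $(F(\ell))_\ell$, and
\[
  G(u)\le\Psi\le G\big((u-\Delta)_+\big).
\]
Under the null $p^j\times p^j$ we apply \eqref{eq:cal1} conditionally on $\pool$, and obtain $\E\Psi\le\alpha+\E\Delta$.
By \eqref{eq:weak},
\[
  \limsup_{j\to\infty}\E_{p^j\times q^j}G(u)\le\alpha+\frac{3}{(1-\eps)\sqrt n}.
\]
Adding the error from modifying the normaliser completes the proof. \qed

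\end{document}
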